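# How Many Constraints Does a Semi-Convex Decomposition Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex feasible set algorithm of Liu, Lin and Tomizuka requires its feasible set $\Gamma\subset\mathbb R^n$ to be described by $N$ semi-convex inequalities that satisfy a constraint qualification. This paper studies the least possible $N$ for bounded obstacles with piecewise smooth boundary. It is finite exactly when $\Gamma$ is a Lipschitz domain, which refutes the existence hypothesis stated with the algorithm and gives its correct form. If $\kappa$ inequalities suffice near each point, then $(n-1)(\kappa-1)+1$ suffice globally, and $(n-4)(\kappa-1)+1$ can be necessary. If the corners are generic, the worst case is exactly $\binom{n}{\lfloor n/2\rfloor}$, whatever the number of obstacles. In motion planning, this gives two constraints per waypoint in the plane and three in space.

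**Key words.** Semi-convex functions, constraint qualification, Borsuk–Ulam theorem, motion planning

**AMS subject classifications.** 90C26, 49J52, 52A30, 55M20

## 1. Introduction

An optimization-based motion planner sees obstacles only through the inequalities that describe them. The convex feasible set (CFS) algorithm [1] uses a *semi-convex decomposition* $\Gamma=\bigcap_{i=1}^N\{\phi_i\ge0\}$, and each $\phi_i$ contributes one constraint to every convex subproblem. One such function can describe an outer corner of an obstacle, but an inner corner needs several. In [1], every obstacle is therefore cut into overlapping parts, with one function for each part, so that $N$ is at least the number of obstacles. The existence of a suitable decomposition is left there as a hypothesis.

The definition, however, lets one function serve many obstacles. This paper asks how small $N$ can be. The answer is governed by the corners of $\Gamma$ and by how their local descriptions fit together.

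Related counts have been studied in other settings. Every $n$-dimensional polyhedron can be described by $n$ polynomial inequalities [2], but their gradients may vanish at corners, which the CFS algorithm does not allow. Piecewise affine functions, and nondegenerate piecewise smooth ones, are locally min–max combinations of their pieces [3, 4]. The analogous statement for piecewise polynomials fails even if other polynomials are admitted [5]. There is also a min formula using distances to the domains of the pieces, when those domains are convex [6]. Coverings by convex sets have been studied through pairs of points that do not see each other [7, 8]. These results do not determine when the decompositions of [1] exist or how large they must be.

The main idea here is to turn the problem into a coloring problem on $\partial\Gamma$. Dimension theory and obstruction theory then give upper bounds, and the Borsuk–Ulam theorem gives lower bounds. The closest precedents are in graph theory. Kierstead, Szemerédi and Trotter [9] bounded the chromatic number of locally $\kappa$-colorable graphs by expressions of the form $d(\kappa-1)+1$, and Bogdanov [10] gave matching examples using joins of spheres. Our general bounds adapt these two ideas. The device of encoding a graph on the edges of a cyclic polytope comes from the literature on convex coverings; see [8].

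Section 2 formulates the problem, and Section 3 constructs decompositions from colorings. Section 4 states and proves the main result. Section 5 applies it to motion planning, and Section 6 lists the remaining gaps.

## 2. The Decomposition Problem

### 2.1. The Feasible Set

Throughout, smooth means $C^\infty$ and $n\ge2$.

**Assumption 2.1 (Feasible set).** *The set $\Gamma\subset\mathbb R^n$ is closed and connected, and $\Gamma^c$ is nonempty and bounded. Near each of its points, $\partial\Gamma$ lies in a union of at most $m$ smooth hypersurfaces, called sheets.*

A vector $v$ is *inward* at $x\in\partial\Gamma$ if $z+sw\in\Gamma$ for all $z\in\Gamma$ near $x$, all $w$ near $v$, and all small $s>0$, uniformly. We call $\Gamma$ *Lipschitz* if every boundary point has an inward vector.

The following facts are standard [11]. Being inward is open in $(x,v)$, convex in $v$, and invariant under smooth changes of coordinates. If $\partial/\partial t$ is inward in coordinates $(y,t)$, then locally
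$$\Gamma=\{(y,t):t+f(y)\ge0\}\tag{2.1}$$
for a Lipschitz function $f$.

We say that $\Gamma$ has *generic corners* if $\partial\Gamma$ lies in a set $\mathcal M$ that, near each $x\in\partial\Gamma$, has the form $\{u_1\cdots u_r=0\}$ in smooth coordinates centered at $x$. Here $r=r(x)\le n$. For example, if the obstacle is formed by unions and intersections of smooth solids whose boundaries meet transversally, then $\Gamma$ is Lipschitz with generic corners.

### 2.2. Regular Decompositions

A function $\phi$ is *semi-convex* if $\phi+H\|\cdot\|^2$ is convex for some $H$. A *continuous selection* of $f_1,\dots,f_m$ is a continuous function that agrees at each point with some $f_j$. A function is *piecewise smooth* if it is locally a continuous selection of finitely many $C^1$ functions [4].

For semi-convex $\phi$, let $\partial_v\phi(x)$ be the one-sided directional derivative, and let
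$$D\phi(x)=\{g:g\cdot v\le\partial_v\phi(x)\text{ for all }v\}.$$
This set is nonempty, and $\partial_v\phi(x)$ is upper semicontinuous in $(x,v)$. Hence, if $0\notin D\phi(x)$, then near $x$ the function decreases at a uniform rate along all directions close to some $v$. Local semi-convexity is preserved by sums, finite maxima, and multiplication by nonnegative smooth functions.

A *regular decomposition* is a representation $\Gamma=\bigcap_{i=1}^N\{\phi_i\ge0\}$ by semi-convex, piecewise smooth functions on $\mathbb R^n$ such that, for every $x\in\mathbb R^n$:

- **(R1)** $D\phi_i(x)\ne\{0\}$ for all $i$;
- **(R2)** $0\notin D\phi_i(x)$ whenever $\phi_i(x)=0$;
- **(R3)** some $v$ satisfies $\partial_v\phi_i(x)<0$ for all $i$ with $\phi_i(x)=0$.

These are the conditions of [1, §2.2]. The further requirement $\partial\{\phi_i\ge0\}=\{\phi_i=0\}$ follows from (R2). Let $N(\Gamma)$ be the least size of a regular decomposition, or $\infty$ if there is none.

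### 2.3. The Local Count

A *support* at $x\in\partial\Gamma$ is a semi-convex, piecewise smooth function $\psi$, defined near $x$, such that
$$\psi(x)=0,\qquad 0\notin D\psi(x),\qquad \psi\ge0\text{ on }\Gamma.$$
It is then also a support at its nearby zeros on $\partial\Gamma$. Let $\kappa(x)$ be the least number of supports at $x$ whose zero sets cover $\partial\Gamma$ near $x$. This function is upper semicontinuous. Put $\kappa(\Gamma)=\sup_x\kappa(x)$. Active constraints are supports, so $\kappa(\Gamma)\le N(\Gamma)$.

A *face* is a closed set $A\subset\partial\Gamma$ that, near each of its points, lies in the zero set of one support. Closed subsets of faces are faces, and so are finite disjoint unions of faces.

## 3. Constructing a Decomposition

In this section, $\Gamma$ is Lipschitz and satisfies Assumption 2.1.

### 3.1. Finding the Supports

The sheets may be tangent, or cross infinitely often. The next lemma needs no information about how they meet.

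**Lemma 3.1 (Continuous selections).** *Let $f$ be a continuous selection of $f_1,\dots,f_m$ on an open ball, where each $\nabla f_j$ is $L$-Lipschitz. Then $f$ is the minimum of at most $2^m-1$ semi-convex, piecewise smooth functions.*

*Proof.* Let $S(y)=\{j:f_j(y)\le f(y)\}$. We claim that for all $y,z$,
$$f(z)\le\max_{j\in S(y)}f_j(z)+L\|z-y\|^2.\tag{3.1}$$
Put $v=z-y$ and $g_j(t)=f_j(y+tv)-f(y)-\frac L2t^2\|v\|^2$, and define $g$ from $f$ in the same way. Each $g_j$ is concave. If $j\notin S(y)$, then $g_j(0)>0$, so $g_j(t)/t$ decreases on $(0,1]$.

Let $t_0\le1$ be the last time at which $g=g_j$ for some $j\in S(y)$, and fix that $j$. By continuity, $t_0>0$. On $(t_0,1]$, the quotient $g(t)/t$ is a continuous selection of decreasing continuous functions, hence nonincreasing. Since $g_j(0)\le0$,
$$g(1)\le g_j(t_0)/t_0\le g_j(0)+g_j'(0).$$
Thus $f(z)\le f_j(y)+\nabla f_j(y)\cdot v+\frac L2\|v\|^2$, which implies (3.1).

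For each $S$ with $E_S=\{y:S(y)=S\}$ nonempty, let $d_S$ be the distance to $E_S$. Following Lasry and Lions [12], define
$$\beta_S(z)=\sup_p\,\big[d_S(p)^2-2\|p-z\|^2\big].$$
Then $d_S^2\le\beta_S\le2d_S^2$, and $\beta_S+2\|\cdot\|^2$ is convex. Moreover,
$$\beta_S(z)-2\|z\|^2=\sup_p\,\big[d_S(p)^2-\|p\|^2-\|p-2z\|^2\big]$$
is concave, because the bracket is jointly concave. Hence $\beta_S$ is $C^1$ and semi-convex. By (3.1), the function $\max_{j\in S}f_j+L\beta_S$ is at least $f$, and it equals $f$ on $E_S$. The sets $E_S$ cover the ball. ∎

**Proposition 3.2 (Local existence).** *We have $\kappa(\Gamma)\le2^m-1$, and $\kappa(x)=1$ on a dense open subset of $\partial\Gamma$.*

*Proof.* Write $\Gamma$ as in (2.1) near $x=(y_0,t_0)$. Let $Y_j$ be the set of $y$ for which $(y,-f(y))$ lies in sheet $j$. These finitely many closed sets cover a neighborhood of $y_0$, so the closures of their interiors do too. Keep only those $j$ for which this closure contains $y_0$.

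Over the interior of $Y_j$, the graph is an open part of sheet $j$. The tangent planes there have slope bounded by the Lipschitz constant of $f$. By continuity, the sheet is not vertical at $x$, so it is locally a smooth graph $t=-f_j(y)$.

Thus $f$ is a continuous selection of at most $m$ smooth functions, and it is smooth on a dense open set. Adding $t$ to the functions from Lemma 3.1, and keeping those that vanish at $x$, gives the supports. ∎

### 3.2. Aligning the Supports

Different supports need not share a descent direction, as (R3) demands. This can be corrected without increasing their number.

**Lemma 3.3 (Change of direction).** *Let $\psi$ be a support at $x$ and let $X$ be inward at $x$. Then there is a support $\tilde\psi\le\psi$ at $x$ with $\partial_{-X}\tilde\psi(x)<0$. In particular, $\tilde\psi$ vanishes at the nearby zeros of $\psi$ on $\Gamma$.*

*Proof.* Choose $v$ with $\partial_{-v}\psi(x)<0$. As in the preceding proof, we may assume that each piece $\psi_j$ agrees with $\psi$ on an open set having $x$ in its closure. Then $\nabla\psi_j(x)\cdot v>0$. For small $\delta>0$, the vector $w=X-\delta v$ is inward and satisfies $\nabla\psi_j(x)\cdot w\ne0$ for all $j$. For small $s_0>0$ and large $C$, define
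$$\tilde\psi(z)=\min_{0\le s\le s_0}\big[\psi(z+sw)+Cs^2\big].$$
The bracket becomes jointly convex after adding $C\|z\|^2$, so $\tilde\psi$ is semi-convex. Clearly $\tilde\psi\le\psi$, and $\tilde\psi\ge0$ on $\Gamma$ because $w$ is inward. Taking $s=\epsilon$ gives
$$\tilde\psi(x-\epsilon X)\le\psi(x-\epsilon\delta v)+C\epsilon^2,$$
so $\partial_{-X}\tilde\psi(x)<0$.

It remains to check piecewise smoothness. At $z=x$, the only minimizer is $s=0$, so the minimizers tend to zero as $z\to x$. For $(z,s)$ near $(x,0)$, every function $s\mapsto\psi_j(z+sw)+Cs^2$ is strictly monotone. At a positive minimizer, an increasing piece and a decreasing piece must therefore coincide. For each such pair, the implicit function theorem determines $s$ as a $C^1$ function of $z$. Hence $\tilde\psi$ has finitely many $C^1$ pieces near $x$. ∎

### 3.3. Assembling the Constraints

**Proposition 3.4 (Faces and constraints).** *$N(\Gamma)$ is the least number of faces that cover $\partial\Gamma$.*

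*Proof.* In a regular decomposition, the sets $\partial\Gamma\cap\{\phi_i=0\}$ are faces covering $\partial\Gamma$. Conversely, suppose that faces $A_1,\dots,A_N$ cover $\partial\Gamma$.

*Step 1: a collar.* A partition of unity gives a smooth, compactly supported vector field $X$ that is inward along $\partial\Gamma$; compare [13]. Let $\Phi_s$ be its flow. In flow-box coordinates, $\Gamma$ has the form (2.1). By compactness, for small $\tau$ the map $(x,s)\mapsto\Phi_s(x)$ is a homeomorphism from $\partial\Gamma\times(-\tau,\tau)$ onto an open set $W$, in which $\Gamma$ corresponds to $s\ge0$. Let $\pi:W\to\partial\Gamma$ be the projection. Bump functions of the flow-box coordinates $y$ give arbitrarily fine smooth partitions of unity on $W$ that are constant along the flow.

*Step 2: one function on the collar for each face.* Cover each face by finitely many neighborhoods, each carrying a bounded support that vanishes on the face and decreases along $-X$. These exist by Lemma 3.3. Shrink $\tau$ so that the closed flow segment through each point of a face lies in one of its neighborhoods.

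Fix $A=A_i$. Every $x\in\partial\Gamma$ has a neighborhood $V_x\subset\partial\Gamma$ and a bounded, locally semi-convex, piecewise smooth function $\psi_x$ on $\pi^{-1}(V_x)$ such that
$$\partial_{-X}\psi_x<0,\qquad \psi_x\ge0\text{ on }V_x,\qquad \psi_x=0\text{ on }V_x\cap A,\qquad \psi_x<0\text{ on }\Phi_{-\tau/2}(V_x).$$
For $x\in A$, restrict one of the chosen supports. For $x\notin A$, take a small $V_x$ disjoint from $A$, and let $\psi_x$ be $\tau/4$ plus the flow time from a smooth transversal disc through $x$.

Combine these functions by a finite partition of unity that is constant along the flow. The result $\psi$ has the same four properties, with $\partial\Gamma$ in place of $V_x$. In particular, $\psi>0$ for $s>0$, and $\psi\le-\delta$ for $s\le-\tau/2$, for some $\delta>0$.

*Step 3: extension to $\mathbb R^n$.* Let $K=\overline{\Gamma^c}$, and let $Q$ be $\Gamma$ with the part $0\le s<\tau/2$ of the collar removed. Choose $R$ so that the affine functions $\pm x_j-R$ are negative on $K$.

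The interior $\Gamma^o$ is connected, since $\Gamma$ is a connected manifold with boundary. Thus any $p\in Q$ can be moved into $\{x_1>R\}$ by a diffeomorphism compactly supported in $\Gamma^o$. Composing $x_1-R$ with it gives a smooth function that has no critical points, is negative on $K$, and is positive at $p$.

By compactness, the maximum $\theta$ of finitely many such functions and of all $\pm x_j-R$ satisfies $\theta<0$ on $K$ and $\inf_Q\theta>0$. For small $\epsilon>0$ and large $\Lambda$, the function $\vartheta=\max(\epsilon\theta,\Lambda\theta)$ satisfies
$$-\delta<\vartheta<0\text{ on }K,\qquad \vartheta>\sup\psi>0\text{ on }Q.$$
Define $\phi_i=\max(\psi,\vartheta)$ on $W$ and $\phi_i=\vartheta$ elsewhere. The two formulas agree for $\tau/2\le|s|<\tau$. Hence $\phi_i$ is piecewise smooth and locally semi-convex. Outside a compact set it is a maximum of affine functions, so it is semi-convex.

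*Step 4: verification.* Each $\phi_i$ is nonnegative on $\Gamma$, positive on $\Gamma^o$, and negative on $\Gamma^c\setminus W$. It is also negative at $\Phi_s(x)$ for $x\in A_i$ and $-\tau<s<0$. Hence $\Gamma=\bigcap_i\{\phi_i\ge0\}$.

Near each of its zeros, $\phi_i$ equals $\psi$. So (R2) and (R3) hold, with $v=-X$. Finally, $\phi_i$ is locally a maximum of functions that have a nonzero subgradient at every point. A subgradient of an active term is a subgradient of the maximum, which gives (R1). ∎

## 4. The Number of Constraints

We can now state the main result.

**Theorem 4.1 (Size of a decomposition).** *Let $\Gamma$ satisfy Assumption 2.1.*

**(a)** *$N(\Gamma)$ is finite if and only if $\Gamma$ is Lipschitz. In that case $\kappa(\Gamma)\le2^m-1$.*

*In the remaining statements, all sets are Lipschitz and satisfy Assumption 2.1.*

**(b)** *If some regular decomposition has at most $k$ active constraints at each point of $\Gamma$, then $N(\Gamma)\le k$.*

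**(c)** *We have*
$$\kappa(\Gamma)\le N(\Gamma)\le(n-1)(\kappa(\Gamma)-1)+1.$$
*For all $n\ge5$ and $k\ge2$, some $\Gamma$ has $\kappa(\Gamma)\le k$ and $N(\Gamma)\ge(n-4)(k-1)+1$.*

**(d)** *If $\Gamma$ has generic corners, then*
$$N(\Gamma)\le\binom n{\lfloor n/2\rfloor}\qquad\text{and}\qquad N(\Gamma)\le\kappa(\Gamma)+n-2.$$
*The first bound is attained for every $n$. For every $n\ge3$, some $\Gamma$ with generic corners has $\kappa(\Gamma)=2$ and $N(\Gamma)\ge\lfloor n/2\rfloor+1$.*

In the plane, (c) gives $N=\kappa$, so the count is purely local. In high dimensions, a set that needs only two inequalities near each point can need almost $n$ globally.

### 4.1. Preliminary Results

Lemma 4.2 merges faces, and Lemma 4.3 is the source of all lower bounds. Proposition 4.4 treats generic corners. Propositions 4.5 and 4.6 give the examples in which $N$ is much larger than $\kappa$.

**Lemma 4.2 (Merging).** *If faces $B_1,\dots,B_p$ cover $\partial\Gamma$ and no point lies in more than $k$ of them, then $k$ faces cover $\partial\Gamma$.*

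*Proof.* Let $I(x)=\{i:x\in B_i\}$. For each value $I$ of this map, choose $t^I\in[1,k]^p$ whose entries indexed by $I$ increase in equal steps from $1$ to $k$. If $|I|=1$, take all entries equal to $1$.

The sets $V_I=\{x:I(x)\subset I\}$ form an open cover of $\partial\Gamma$. For $|I|=k$, the compact sets $\bigcap_{i\in I}B_i$ are pairwise disjoint. Shrink the corresponding $V_I$ to disjoint neighborhoods of them. Take a subordinate partition of unity $\chi_I$, and put $t=\sum_I\chi_It^I$.

Suppose that $x\in B_i\cap B_j$ with $i<j$. Every $I$ contributing at $x$ has $t^I_j-t^I_i\ge1$, with strict inequality if $|I|<k$. So either $t_j(x)-t_i(x)>1$, or a single $I$ of size $k$ contributes and $t_i(x),t_j(x)$ are distinct integers. Consequently,
$$A_c=\bigcup_i\{x\in B_i:|t_i(x)-c|\le\tfrac12\},\qquad c=1,\dots,k,$$
are disjoint unions of faces. Together they cover $\partial\Gamma$. ∎

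**Lemma 4.3 (Midpoints).** *Let $\psi$ be a support at $x$. There is a constant $C$ such that all $a,b$ near $x$ with $\psi(a),\psi(b)\le0$ satisfy*
$$\operatorname{dist}\big(\tfrac{a+b}2,\Gamma^c\big)\le C\|a-b\|^2.\tag{4.1}$$
*For a regular decomposition, (4.1) holds with one constant whenever some $\phi_i$ is negative at both $a$ and $b$.*

*Proof.* Semi-convexity gives $\psi(\frac{a+b}2)\le H\|a-b\|^2$. Near $x$, the function decreases at a rate $\gamma>0$ along a fixed unit vector. A move of slightly more than $H\|a-b\|^2/\gamma$ makes it negative, and hence reaches $\Gamma^c$.

By (R2), the same argument applies near every zero of $\phi_i$. Near other points the assertion is trivial. Compactness of $\overline{\Gamma^c}$ gives one constant for all close pairs. For distant pairs, use the bound $\|a-b\|/2$. ∎

**Proposition 4.4 (Generic corners).** *Let $\Gamma$ be Lipschitz with generic corners. Near $x\in\partial\Gamma$, after changing signs of coordinates,*
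$$\Gamma=\Big\{\max_{j\in S}u_j\ge0\text{ for all }S\in\mathcal A_x\Big\},\tag{4.2}$$
*where $\mathcal A_x$ is an antichain of subsets of $\{1,\dots,r(x)\}$, and $\kappa(x)=|\mathcal A_x|$. Moreover, $N(\Gamma)\le N$ for every positive integer $N$ such that*
$$N\ge\kappa(x)+n-r(x)\quad\text{whenever }\kappa(x)\ge2.\tag{4.3}$$

*Proof.* Near $x$, the set $\Gamma$ is a union of closed orthants in $u_1,\dots,u_r$. Choose an inward vector transverse to all hypersurfaces $u_j=0$, and choose the signs so that every $u_j$ increases along it. Crossing from $u_j<0$ to $u_j>0$ then never leaves $\Gamma$. This gives (4.2), where $\mathcal A_x$ consists of the minimal sets of negative coordinates of infeasible orthants. The sets $\{\max_Su_j<0\}$ do not depend on these choices: they are the maximal intersections of sides of branches of $\mathcal M$ that lie in $\Gamma^c$.

*Claim 1: $\kappa(x)=|\mathcal A_x|$.* The functions $\max_Su_j$ are supports, which proves one inequality. Let $p_S\in\partial\Gamma$ have $u_j=\epsilon$ for $j\le r$ outside $S$, and all other coordinates zero. For distinct $S,T\in\mathcal A_x$, the midpoint of $p_S$ and $p_T$ has $u_j\ge\epsilon/2-O(\epsilon^2)$ for all $j\le r$ outside $S\cap T$. No member of $\mathcal A_x$ lies in $S\cap T$. Hence the distance from this midpoint to $\Gamma^c$ is at least a constant times $\epsilon$. By Lemma 4.3, a given support cannot vanish at both points for small $\epsilon$. This proves the claim.

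The number $r(x)$ defines a Whitney stratification of $\partial\Gamma$. By [14], there is a finite triangulation in which each open simplex lies in a stratum. Call its $(n-1)$-simplices *tiles*. Near a point $x$ of a tile, the signs of $u_1,\dots,u_r$ are constant on the interior of the tile. Say that the tile *belongs to* $S\in\mathcal A_x$ if $\max_Su_j=0$ there. Every tile through $x$ belongs to some $S$. A family of tiles through $x$ is *compatible* if all its members belong to the same $S$.

Compatibility is constant along an open simplex. It also passes from $x$ to any nearby $z$, for the subfamily containing $z$. Indeed, if that subfamily is nonempty, then $\{j\in S:u_j(z)=0\}$ contains some $T\in\mathcal A_z$, and $0\le\max_Tu_j\le\max_Su_j$ on $\Gamma$ near $z$.

For a simplex $\sigma$, let $Y_\sigma$ be the space of all assignments of a probability vector $\mu_\Delta\in\mathbb R^N$ to each tile $\Delta\supset\sigma$ such that, for every color $c$, the family $\{\Delta:\mu_\Delta(c)>0\}$ is compatible on the open simplex $\sigma$. Let $k=\kappa(x)$ for a point $x$ of this open simplex.

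*Claim 2: $Y_\sigma$ is contractible if $k=1$, and $(N-k-1)$-connected otherwise.* For $S\in\mathcal A_x$, consider a sign cell on which one coordinate in $S$ is zero, the others in $S$ are negative, and those outside $S$ are positive. This cell lies in $\partial\Gamma$. A tile $\Delta_S$ through $x$ in this cell belongs to $S$ only.

For each tile $\Delta\supset\sigma$, choose a set $S(\Delta)$ to which it belongs, and move $\mu_\Delta$ linearly to $\mu_{\Delta_{S(\Delta)}}$. This homotopy stays in $Y_\sigma$. Indeed, a color used by $\Delta_S$ is used only by tiles belonging to $S$, and it spreads only to such tiles. Other colors do not spread.

Thus $Y_\sigma$ deformation retracts onto the space of $k$-tuples of probability vectors with pairwise disjoint sets of nonzero entries. For $k=1$, this is a simplex. For $N\ge k$, it is $(N-k-1)$-connected by a lemma of Bárány, Shlosman and Szűcs [15]. This proves the claim.

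Now define continuous probability vectors $\mu_\Delta(x)$, $x\in\Delta$, by induction over the skeleta. The values on $\partial\sigma$ give a map into $Y_\sigma$, because compatibility passes to nearby points. The map extends over $\sigma$ by Claim 2 and (4.3), since $\dim\sigma\le n-r(x)$. Finally, put
$$A_c=\bigcup_\Delta\{x\in\Delta:\mu_\Delta(x)(c)\ge1/N\}.$$
These closed sets cover $\partial\Gamma$. Near each of its points, $A_c$ lies in a compatible family of tiles, so it is a face. Proposition 3.4 applies. ∎

**Proposition 4.5 (A notched cone).** *For $n\ge5$ and $k\ge2$, there is a Lipschitz set satisfying Assumption 2.1 with $\kappa(\Gamma)\le k$ and $N(\Gamma)\ge(n-4)(k-1)+1$.*

*Proof.* Let $d=n-5$, and let $\mathbb S$ be the unit sphere of $(\mathbb R^{k-1})^{d+1}$. For $\xi=(\xi_0,\dots,\xi_d)\in\mathbb S$, put
$$Y(\xi)=(\|\xi_1\|,\dots,\|\xi_d\|)\in\mathbb R^d.$$
This map is even and $1$-Lipschitz, and it determines $\|\xi_0\|$ continuously. Fix a small $\delta>0$. Choose $\xi^1,\dots,\xi^p\in\mathbb S$, with $p\ge5$ and repetitions allowed, whose open $\delta$-balls cover $\mathbb S$. Write $y^i=Y(\xi^i)$, and write $i\sim j$ if $\|\xi^i+\xi^j\|<2\delta$.

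*Claim 1: for every $y$, the indices with $\|y^i-y\|\le3\delta$ can be given $k$ colors so that adjacent indices have different colors.* For small $\delta$, there is one block $b$ with $\|\xi^i_b\|\ge1/(2\sqrt{d+1})$ for all these indices. Fix a cover of $S^{k-2}$ by $k$ closed sets without antipodal pairs, and color $i$ by the direction of $\xi^i_b$. Adjacent indices have almost opposite directions, so their colors differ when $\delta$ is small.

Let $P\subset\mathbb R^5$ be the cone generated by the vectors $v_l=(1,l,l^2,l^3,l^4)$, $1\le l\le p$. Write $u=(u_0,\dots,u_4)$. For $i\ne j$, there is a linear function $a_{ij}$ with
$$a_{ij}(v_i)=3,\qquad a_{ij}(v_j)=-1,\qquad a_{ij}(v_l)\le-9\quad(l\ne i,j).$$
To obtain it, subtract a large multiple of $(l-i)^2(l-j)^2$ from an affine function of $l$. For $u\in P$ and $i\ne i'$,
$$a_{ij}(u)>0\text{ and }a_{i'j'}(u)>0\quad\Longrightarrow\quad(i',j')=(j,i).\tag{4.4}$$
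Otherwise, by symmetry, $j'\ne i$. Writing $u=\sum\lambda_lv_l$ with $\lambda_l\ge0$ then gives $3\lambda_i>\lambda_{i'}$ and $3\lambda_{i'}>9\lambda_i$, a contradiction.

Write $P=\{u:b_l(u)\le0\text{ for all }l\}$ with finitely many nonzero linear functions $b_l$. On $\mathbb R^d\times\mathbb R^5$, define
$$g_{ij}(y,u)=a_{ij}(u)-\frac{\|y-y^i\|^2}{2\delta^2}\,u_0,\qquad F_0=\max\{\|y\|^2-4,\ u_0-1,\ \max_lb_l(u)\},$$
$$F=\max\Big\{F_0,\ \max_{i\sim j}\min(g_{ij},g_{ji})\Big\},\qquad \Gamma=\{F\ge0\}.$$

*Claim 2: $\Gamma$ is Lipschitz and satisfies Assumption 2.1.* Put $\bar u=\frac1{2p}\sum_lv_l$. Every piece other than $\|y\|^2-4$ is affine in $u$ and negative at $u=\bar u$. Hence all pieces vanishing at $(y,u)$ decrease strictly along $(-\eta y,\bar u-u)$ for small $\eta>0$. It follows that $\partial\Gamma=\{F=0\}$ lies locally in finitely many sheets and has inward vectors. The obstacle lies in the bounded convex set $\{F_0<0\}$. Moving $u$ away from $\bar u$ joins any point of $\Gamma$ to the complement of that set within $\Gamma$, so $\Gamma$ is connected.

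*Claim 3: $\kappa(\Gamma)\le k$.* Fix a boundary point. Apply Claim 1 to its $y$-coordinate, leaving the other indices uncolored. For each color $c$, let
$$\psi_c=\max\big(\{F_0\}\cup\{g_{ij}:i\sim j,\ i\text{ does not have color }c\}\big).$$
Every edge has an end that is not of color $c$, so $\psi_c\ge F$. By the common descent direction in Claim 2, those $\psi_c$ that vanish at the fixed point are supports.

At a nearby boundary point we have $u\in P$, and $g_{ij},g_{ji}$ are never both positive for $i\sim j$. By (4.4), all positive $g_{ij}$ with $i\sim j$ have the same first index $i$. This index is colored, since $g_{ij}>0$ forces $\|y-y^i\|^2<6\delta^2$. Its color $c$ gives $\psi_c=0$. If no such $g_{ij}$ is positive, any color does.

*Claim 4: $N(\Gamma)\ge\dim\mathbb S+2$.* Take a regular decomposition $\phi_1,\dots,\phi_N$. Put $w_i=v_i+\eta\bar u$ for a small fixed $\eta>0$. For $\|y\|\le1$ and small $\epsilon>0$, the point $(y,\epsilon w_i)$ lies in $\Gamma^c$. Hence the open sets
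$$O_c=\{\xi:\ \|\xi-\xi^i\|<\delta\text{ and }\phi_c(Y(\xi),\epsilon w_i)<0\text{ for some }i\}$$
cover $\mathbb S$.

Suppose that $\xi$ and $-\xi$ lie in $O_c$, with indices $i$ and $j$. Then $i\sim j$, and $y=Y(\xi)$ is within $\delta$ of both $y^i$ and $y^j$. At the midpoint of $(y,\epsilon w_i)$ and $(y,\epsilon w_j)$, both $g_{ij}$ and $g_{ji}$ are at least $\epsilon/4$. So the distance from this midpoint to $\Gamma^c$ is at least a fixed multiple of $\epsilon$. This contradicts Lemma 4.3 for small $\epsilon$.

By the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem [16], an open cover of $S^D$ by sets without antipodal pairs has at least $D+2$ members. Here $D=(n-4)(k-1)-1$. ∎

**Proposition 4.6 (A twisted edge).** *For $n\ge3$, there is a Lipschitz set satisfying Assumption 2.1, with generic corners, such that $\kappa(\Gamma)=2$ and $N(\Gamma)\ge\lfloor n/2\rfloor+1$.*

*Proof.* Put $q=\lfloor n/2\rfloor$, and embed $\mathbb{RP}^q$ smoothly in $\mathbb R^n$ by Whitney's theorem. Let $U$ be an open tubular neighborhood with boundary $\Sigma$. Its complement is connected, because $n-q\ge2$. Let $\alpha\in H^1(\Sigma;\mathbb Z_2)$ be the pullback of the generator. By Mayer–Vietoris, $H^q(\overline U;\mathbb Z_2)$ injects into $H^q(\Sigma;\mathbb Z_2)$, so $\alpha^q\ne0$.

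Take a Euclidean line bundle on $\Sigma$ with first Stiefel–Whitney class $\alpha$, and a small section $\rho$ transverse to zero. Its zero set $Z$ is Poincaré dual to $\alpha$. In collar coordinates $(y,t)\in\Sigma\times(-1,1)$, with $t<0$ in $U$, define
$$\Gamma^c=U\cup\{t<|\rho(y)|\}.$$
The boundary is smooth away from $Z$. Along $Z$, the set $\Gamma$ is locally the wedge $\{t-\rho\ge0,\ t+\rho\ge0\}$. Thus $\Gamma$ is Lipschitz with generic corners, and $\kappa(\Gamma)=2$.

Let $\tilde Z$ be the double cover whose points $\zeta$ consist of a point $z\in Z$ and a side of the wedge at $z$. Its class is $\alpha|_Z$. Write $\bar\zeta$ for the other side. Let $e(\zeta)$ be the unit vector normal to $Z$ that points along side $\zeta$. For small $\epsilon$, the point
$$a(\zeta)=z+\epsilon\big(2e(\zeta)-e(\bar\zeta)\big)$$
lies in $\Gamma^c$. The midpoint of $a(\zeta)$ and $a(\bar\zeta)$ lies in $\Gamma$ at depth at least a constant times $\epsilon$.

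By Lemma 4.3, no function of a given regular decomposition is negative at both points when $\epsilon$ is small. Therefore the odd map
$$\zeta\mapsto\big(\phi_i(a(\zeta))-\phi_i(a(\bar\zeta))\big)_{i=1}^N$$
always has a negative entry and a positive entry. Projecting along the diagonal and normalizing gives an odd map $\tilde Z\to S^{N-2}$. Hence $\alpha^{N-1}|_Z=0$, and duality gives $\alpha^N=0$. So $N>q$. ∎

### 4.2. Proof of the Main Result

*Proof of Theorem 4.1.* We begin with (c). The inequality $\kappa\le N$ was noted in Section 2.3, and the example is Proposition 4.5. For the upper bound, write $\kappa=\kappa(\Gamma)$ and $Z=\{x:\kappa(x)\ge2\}$. By Proposition 3.2, $Z$ is closed and nowhere dense in the $(n-1)$-manifold $\partial\Gamma$. Hence its covering dimension is at most $n-2$ [17].

Ostrand's theorem [18] states that every open cover of a compact metric space of dimension at most $d$ has a finite closed refinement consisting of $d+1$ families of pairwise disjoint sets. Apply it to $Z$ and enlarge the sets slightly. We obtain relatively open sets $V_l\subset\partial\Gamma$ that cover $Z$ and fall into $n-1$ families, with disjoint closures within each family. Each $\overline{V_l}$ is covered by $\kappa$ faces $B_{l,1},\dots,B_{l,\kappa}\subset\overline{V_l}$.

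For each family and each $c\le\kappa-1$, the union of the corresponding $B_{l,c}$ is a face. Let $A_0$ be the closure of the part of $\partial\Gamma$ not covered by these $(n-1)(\kappa-1)$ faces. Within $V_l$, it lies in $B_{l,\kappa}$. Outside $Z$, the whole boundary lies locally in the zero set of one support. So $A_0$ is a face, and Proposition 3.4 gives the bound.

For (a), sufficiency follows from Proposition 3.2 and (c). Conversely, take a regular decomposition, a point $x\in\partial\Gamma$, and a vector $v$ from (R3). Near $x$, all active constraints increase along every direction close to $-v$, and the others remain positive. Hence $-v$ is inward.

Statement (b) follows from Lemma 4.2 and Proposition 3.4.

For (d), apply Proposition 4.4. If $\kappa(x)\ge2$, then $r(x)\ge2$, so $N=\kappa(\Gamma)+n-2$ satisfies (4.3). Sperner's theorem bounds the size of the antichain $\mathcal A_x$ by $\binom r{\lfloor r/2\rfloor}$. These integers increase strictly with $r\ge1$, so
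$$\kappa(x)+n-r\le\binom r{\lfloor r/2\rfloor}+n-r\le\binom n{\lfloor n/2\rfloor}.$$
For equality, let $\Gamma^c$ be the set of points of the open unit ball with at least $\lfloor n/2\rfloor$ negative coordinates. This obstacle is formed by unions and intersections of transversal smooth solids, and $\Gamma$ is connected. At the origin, $\mathcal A_0$ consists of all subsets of size $\lfloor n/2\rfloor$, so $\kappa(0)=\binom n{\lfloor n/2\rfloor}$. The last assertion is Proposition 4.6. ∎

**Remark 4.7.** The lower bounds use only semi-convexity and (R2). For generic corners, the construction gives functions with $C^\infty$ pieces, since Lemma 3.1 is not needed.

## 5. Application to Motion Planning

### 5.1. The Existence Hypothesis

The hypothesis in [1, §2.2] concerns closed connected sets with piecewise smooth, non-self-intersecting boundary, in which every point belongs to a full-dimensional convex polytope contained in the set. It asserts that all such sets have regular decompositions.

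The standard example of two crossed bricks refutes it. Let $\Gamma^c$ be the interior of
$$\big([-2,2]\times[-1,1]\times[-1,0]\big)\ \cup\ \big([-1,1]\times[-2,2]\times[0,1]\big).$$
The boundary is a polyhedral sphere, and $\Gamma$ has all the listed properties. Two horizontal parts of the boundary meet at $(1,1,0)$, with $\Gamma$ above one and below the other. An inward vector would need both $v_3>0$ and $v_3<0$. By Theorem 4.1(a), there is no regular decomposition. Under Assumption 2.1, the absence of an inward vector is the only obstruction.

### 5.2. Constraints on a Trajectory

Consider $h$ waypoints $x_q\in\mathbb R^d$, with $d=2$ or $3$. Let $\Omega_q$ be the free space at step $q$, and put $\Gamma=\Omega_1\times\dots\times\Omega_h$. The definition of $N(\Gamma)$ applies unchanged.

**Corollary 5.1 (Constraints per waypoint).** *Suppose that each $\Omega_q$ satisfies Assumption 2.1 and is Lipschitz with generic corners. Then $N(\Gamma)\le dh$. Equality holds if each $\Omega_q$ has a corner at which it is locally diffeomorphic to $[0,\infty)^d$.*

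*Proof.* For $d=2,3$, we have $\binom d{\lfloor d/2\rfloor}=d$. Apply Theorem 4.1(d) to each $\Omega_q$, and regard the resulting functions as functions of the trajectory. Conditions (R1) and (R2) are preserved. For (R3), choose a direction separately for each waypoint.

At a trajectory through the stated corners, $\Gamma$ is locally an orthant in $\mathbb R^{dh}$. Claim 1 in Proposition 4.4, whose proof is local, gives $\kappa=dh$ there. ∎

**Remark 5.2.** Merging constraints can enlarge their semi-convexity constants, which shrinks the convex feasible sets. The corollary bounds the size of a subproblem and makes no claim about running time.

## 6. Conclusion

For bounded obstacles with piecewise smooth boundary, the decompositions required by the CFS algorithm exist precisely for Lipschitz feasible sets. Their size is controlled by the corners and the dimension, and the worst case for generic corners is exactly $\binom n{\lfloor n/2\rfloor}$. Two gaps remain. The best coefficient in the local-to-global bound lies between $n-4$ and $n-1$. For generic corners with $\kappa=2$, the worst case lies between $\lfloor n/2\rfloor+1$ and $n$.

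## References

[1] C. Liu, C.-Y. Lin, and M. Tomizuka, *The convex feasible set algorithm for real time optimization in motion planning*, SIAM J. Control Optim., 56 (2018); arXiv:1709.00627.

[2] G. Averkov and L. Bröcker, *Minimal polynomial descriptions of polyhedra and special semialgebraic sets*, Adv. Geom., 12 (2012).

[3] S. G. Bartels, L. Kuntz, and S. Scholtes, *Continuous selections of linear functions and nonsmooth critical point theory*, Nonlinear Anal., 24 (1995).

[4] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.

[5] Z. Lai, L.-H. Lim, and J. Ren, *Pierce–Birkhoff conjecture is false*, arXiv:2609.10420, 2026.

[6] M. Nouiehed, J.-S. Pang, and M. Razaviyayn, *On the pervasiveness of difference-convexity in optimization and statistics*, Math. Program., 174 (2019).

[7] J. Matoušek and P. Valtr, *On visibility and covering by convex sets*, Israel J. Math., 113 (1999).

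[8] J. Cibulka, M. Korbelář, J. Kynčl, V. Mészáros, R. Stolař, and P. Valtr, *On three measures of non-convexity*, Israel J. Math., 218 (2017).

[9] H. A. Kierstead, E. Szemerédi, and W. T. Trotter, *On coloring graphs with locally small chromatic number*, Combinatorica, 4 (1984).

[10] I. I. Bogdanov, *Examples of topologically highly chromatic graphs with locally small chromatic number*, arXiv preprint, 2013.

[11] R. T. Rockafellar, *Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$*, Nonlinear Anal., 3 (1979).

[12] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986).

[13] S. Hofmann, M. Mitrea, and M. Taylor, *Geometric and transformational properties of Lipschitz domains, Semmes–Kenig–Toro domains, and other classes of finite perimeter domains*, J. Geom. Anal., 17 (2007).

[14] R. M. Goresky, *Triangulation of stratified objects*, Proc. Amer. Math. Soc., 72 (1978).

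[15] I. Bárány, S. B. Shlosman, and A. Szűcs, *On a topological generalization of a theorem of Tverberg*, J. London Math. Soc. (2), 23 (1981).

[16] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[17] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[18] P. A. Ostrand, *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc., 71 (1965).
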